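# On the Cost of Correcting Active Learning Bias: A Cubic Barrier and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

The LURE weights of Farquhar, Gal and Rainforth turn an actively sampled dataset into an unbiased training objective. We determine how well this objective can train a linear classifier when the acquisition strategy is chosen as well as possible. For $d$-dimensional Gaussian inputs with random label noise, the best expected excess risk obtainable from $M$ labels is

$$\Theta\big((d/M)^3+d^{3/2}/M^2\big),$$

with no logarithmic factors. The lower bound holds for every pool size and every adaptive proposal that meets the condition under which LURE is known to be consistent. Under the same condition, the uncorrected objective can reach $e^{-cM/d}$. Correcting the bias can therefore require exponentially more labels, even for a heavily underparameterized model. The loss comes from the weight given to the first few acquisitions, and an unbiased estimator with a short burn-in avoids the polynomial barrier.

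## 1 Introduction

The strongest case for active learning is that it can save exponentially many labels. For linear classifiers with Gaussian inputs and random label noise, $M$ random labels give excess risk of order $d/M$. Well-chosen labels reach excess risk $\varepsilon$ at a cost that is only polylogarithmic in $1/\varepsilon$ (Balcan & Long, 2013).

Chosen labels, however, make the usual training loss a biased estimate of the risk. Farquhar et al. (2021) remove this bias with two reweighted estimators, $\tilde R_{\rm PURE}$ and $\tilde R_{\rm LURE}$, which can be attached to any sufficiently randomized acquisition strategy. Their theorems concern a fixed predictor. For training, their experiments suggest that the correction is most useful when the model has little room to overfit. They leave open how much can be gained by designing better proposals.

We show that no proposal preserves the exponential saving, and we find the exact rate that remains. The obstacle is that a learner acquires its first points before it knows where the decision boundary lies. Some of these points are mislabelled and close to the boundary, and they receive large weights that are never revised. The minimizer of the weighted loss moves to fit them, even when later labels have located the boundary far more accurately.

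Our contributions are:

1. A lower bound of order $(d/M)^3+d^{3/2}/M^2$ for training with $\tilde R_{\rm PURE}$ or $\tilde R_{\rm LURE}$, with an extension to other combinations of their terms.
2. An acquisition scheme that attains this rate up to a constant factor.
3. A scheme under which the biased objective converges exponentially, and a delayed unbiased objective converges faster than any polynomial.

## 2 Training on Unbiased Risk Estimators

Fix a noise rate $\eta\in(0,1/2)$ and an exploration rate $\beta\in(0,1)$. Throughout, $N>M\ge d\ge3$. The letters $c,C$ denote positive constants that depend only on $\eta$ and $\beta$ and may change from line to line.

The pool inputs $x_1,\dots,x_N$ are independent draws from $P=\mathcal N(0,I_d)$. The label $y_i$ is $\operatorname{sign}(w^*\cdot x_i)$, flipped independently with probability $\eta$, where $w^*$ is an unknown unit vector and $\operatorname{sign}(0)=1$. A classifier $w\ne0$ has loss $\mathcal L_i(w)=\mathbf 1\{\operatorname{sign}(w\cdot x_i)\ne y_i\}$ and population risk $r(w)$.

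Write $\theta(w)=\angle(w,w^*)$, and let $\Delta(w)$ be the set of inputs on which $w$ and $w^*$ disagree. Since $P(\Delta(w))=\theta(w)/\pi$,

$$r(w)-r(w^*)=\frac{1-2\eta}{\pi}\,\theta(w).$$

We therefore state our results in terms of $\theta$.

In round $m$, the learner draws an unacquired index $i_m$ from a proposal $q_m$ and observes its label. The proposal may depend on all pool inputs, all earlier acquisitions and labels, and an independent random seed. We call the scheme **valid** if

$$q_m(i)\ge\beta/N\qquad\text{for every round $m$ and every unacquired $i$.}\tag{1}$$

This is the hypothesis of the consistency theorems of Farquhar et al. (2021, Theorems 2 and 5).

Their estimators belong to the family

$$\tilde R_\gamma=\sum_{m=1}^M\gamma_ma_m,\qquad a_m=\frac{\mathcal L_{i_m}}{Nq_m(i_m)}+\frac1N\sum_{s<m}\mathcal L_{i_s},$$

where the coefficients $\gamma_m\ge0$ are deterministic and sum to one. Every member is unbiased for a fixed predictor, because each $a_m$ is. The two named estimators are

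$$\tilde R_{\rm PURE}:\ \gamma_m=\frac1M,\qquad\qquad \tilde R_{\rm LURE}:\ \gamma_m=\frac{N(N-M)}{M(N-m)(N-m+1)}.$$

Equivalently, $\tilde R_\gamma=\sum_i\omega_i\mathcal L_i$, where unacquired points have weight zero and

$$\omega_{i_m}=\frac{\gamma_m}{Nq_m(i_m)}+\frac1N\sum_{s>m}\gamma_s.\tag{2}$$

The uncorrected objective is $\tilde R=\frac1M\sum_m\mathcal L_{i_m}$.

*Training* on an objective means returning an exact minimizer $\hat w$. Ties may be broken by any rule based on what the learner has observed.

## 3 The Best Possible Rate for $\tilde R_{\rm PURE}$ and $\tilde R_{\rm LURE}$

We write

$$\Psi=(d/M)^3+d^{3/2}/M^2.$$

The first term dominates when $M\le d^{3/2}$, and the second when $M\ge d^{3/2}$.

### 3.1 A Lower Bound for Every Proposal

For the lower bound, let $w^*$ be uniform on the sphere. Set $K=200$ and

$$n=\min\Big\{d,\ 1+\Big\lfloor (d-1)\big/\log_2\tfrac{1-\eta}{\eta}\Big\rfloor\Big\},$$

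so that $cd\le n\le d$. Let $E$ be the set of indices $i_m$ with $m\le n$ and $q_m(i_m)\le K/N$. These are the early acquisitions whose importance weights are not small.

Our first lemma says that no scheme can keep $E$ away from the decision boundary (proof in Appendix B.1).

**Lemma 1.** *Let $0<t\le1/16$ and $N\ge Kd/t$. For every valid scheme and every $m\le n$,*

$$\mathbb P\big(i_m\in E,\ \ t\le|w^*\cdot x_{i_m}|\le2t,\ \ y_{i_m}\text{ is flipped}\big)\ge\eta\beta t/10.$$

This alone does not give a lower bound. Once the learner has located the boundary, it can recognize the mislabelled points and choose later acquisitions to counteract them. The next lemma limits how much weight it can put on any group of points at once (proof in Appendix B.2).

**Lemma 2.** *Condition on $w^*$ and the fully labelled pool. For all disjoint index sets $S$ and $S'$,*

$$\mathbb E\Big[\mathbf 1\{S'\subseteq E\}\prod_{i\in S}N\omega_i\Big]\le(nK/N)^{|S'|}\,2^{|S|}.$$

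Together these give our main result (proof in Appendix B.3).

**Theorem 1.** *Suppose at least half of $\gamma_1,\dots,\gamma_n$ are at least $\kappa>0$. For every pool size and every valid scheme, training on $\tilde R_\gamma$ gives*

$$\mathbb P\Big(\theta(\hat w)\ge c\max\{(d\kappa)^3,\kappa\}\Big)\ge c\min\{1,d^{3/2}\kappa\},$$

*and hence $\mathbb E\,\theta(\hat w)\ge c\big((d\kappa)^3+d^{3/2}\kappa^2\big)$. For $\tilde R_{\rm PURE}$ and $\tilde R_{\rm LURE}$, these conclusions hold with $\kappa=1/M$. In particular,*

$$\mathbb E\,\theta(\hat w)\ge c\,\Psi.$$

**Remark 1.** When $M\le d^{3/2}$, the cubic lower bound holds with constant probability. The proof uses (1) only in the first $n$ rounds.

**Remark 2.** Polynomially increasing coefficients leave a polynomial barrier. If $\gamma_m\propto m^p$ for a fixed $p\ge0$, the theorem applies with $\kappa$ of order $(d/M)^p/M$. This covers the square root rule of Owen & Zhou (2019).

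### 3.2 A Proposal That Attains the Bound

Both terms of $\Psi$ are sharp (proof in Appendix B.5).

**Theorem 2.** *There is a valid scheme such that, for every $w^*$, training on either $\tilde R_{\rm PURE}$ or $\tilde R_{\rm LURE}$ gives*

$$\limsup_{N\to\infty}\mathbb E\,\theta(\hat w)\le C\,\Psi.$$

The scheme locates the boundary with an auxiliary search. Meanwhile it spreads part of its proposal mass evenly over dyadic distances from an earlier estimate of the boundary. The weights of later points near the boundary then shrink quickly, so that these points add only a constant factor to the cost of the first $O(d)$ acquisitions.

## 4 Understanding the Effect of the Early Weights

The following informal calculation explains the two terms. Among the first $d$ or so acquisitions, about $dt$ are mislabelled, have margin about $t$, and carry weight about $1/M$. These points are nearly orthogonal and have norm about $\sqrt d$. A rotation by $t\sqrt{k/d}$ can therefore fit $k$ of them, which lowers their contribution to the objective by $k/M$.

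With $k=dt$, the rotation pays for itself up to $t\approx(d/M)^2$, where its size is $(d/M)^3$. When $M\gg d^{3/2}$, there is typically no such point. However, with probability about $d^{3/2}/M$ there is a single point of margin $\sqrt d/M$, and it causes a rotation of size $1/M$.

This suggests that the cost comes from weighting the early rounds and is not inherent in unbiasedness. To test this, let $\tilde R_{\rm delay}$ be the average of the terms $a_m$ with $m>M/100$. It belongs to the family $\tilde R_\gamma$, so it is exactly unbiased. In Appendix B.6 we prove:

**Theorem 3.** *There is a single valid scheme such that, for every $w^*$,*

$$\limsup_{N\to\infty}\mathbb E\,\theta(\hat w)\le\begin{cases}C\exp(-cM/d)&\text{when training on }\tilde R,\\[2pt] C\exp\big(-c\min\{M/d,\sqrt M\}\big)&\text{when training on }\tilde R_{\rm delay}.\end{cases}$$

Theorem 1 also applies to this scheme, so the objectives differ in this way on the same labelled data. For example, at $M\approx d^{5/4}$, LURE has error at least $cd^{-3/4}$ with constant probability. The other two objectives have expected error at most $Ce^{-cd^{1/4}}$.

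For large pools, the number of labels needed for a small expected excess risk $\varepsilon$ is as follows.

| Training objective | Labels, with the best valid scheme |
|---|---|
| $\tilde R_{\rm PURE}$ or $\tilde R_{\rm LURE}$ (unbiased) | $\Theta\big(d\,\varepsilon^{-1/3}+d^{3/4}\varepsilon^{-1/2}\big)$ |
| $\tilde R_{\rm delay}$ (unbiased) | $O\big(d\log\frac1\varepsilon+\log^2\frac1\varepsilon\big)$ |
| $\tilde R$ (biased) | $\Theta\big(d\log\frac1\varepsilon\big)$ |

The lower bound in the last row is the usual counting bound for any learner (Kulkarni et al., 1993). Given the pool inputs and its own randomness, a learner has at most $2^M$ possible outputs. By Fact 1 in Appendix A, its error exceeds $2^{-M/(d-1)}$ with probability at least $1/2$.

## 5 Related Work

The terms $a_m$ go back to Raj (1956) in survey sampling. Farquhar et al. (2021) use them with adaptive proposals, derive the LURE coefficients, and prove unbiasedness and consistency. Ashouritaklimi et al. (2026) add control variates and prove variance bounds and asymptotic normality under (1). These guarantees are for evaluating a fixed predictor. For training, Ganti & Gray (2012) give an upper bound for squared loss when the pool is sampled with replacement.

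It is known that early importance weights can harm estimation. Kossen et al. (2022) observe that poorly calibrated early weights persist in LURE and increase its variance. Owen & Zhou (2019) analyze increasing coefficients, and they recall their earlier advice to give zero weight to an initial transient. The burn-in in $\tilde R_{\rm delay}$ is that idea. Hamilton et al. (2025) combine square root coefficients with those of LURE. We are not aware of an earlier lower bound specific to training on these estimators that holds over all valid proposals.

Importance weighting can reduce asymptotic efficiency in well-specified models (Shimodaira, 2000), and van Tulder & Loog (2022) give examples in which large weights harm an active learner. The gap here is in the rate of convergence, and it survives optimization of the proposal. Beygelzimer et al. (2009) study importance-weighted training on streams. Their lower bound concerns all learners in the agnostic setting, so it does not separate corrected from uncorrected training.

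Fast active learning of halfspaces by localization is due to Balcan et al. (2007) and Balcan & Long (2013). Our auxiliary search uses their idea, with Gaussian localization as in Diakonikolas et al. (2018) and backtracking as in Feige et al. (1994). What Theorem 3 adds is a guarantee for unconstrained minimizers of the stated objectives under (1). Lemma 1 is similar in spirit to the sampling theorem for equators of Klartag & Regev (2011), although we prove it directly.

## 6 Conclusions

For noisy Gaussian halfspaces, the best rate available from training on LURE is exactly of order $(d/M)^3+d^{3/2}/M^2$. This improves on passive learning but falls far short of the exponential rate available without the correction.

The results suggest two additions to the advice of Farquhar et al. (2021). First, having few parameters does not by itself make the correction safe for training. Their positive example is a misspecified regression, whereas our model class contains the optimal classifier. Second, if the proposal improves quickly, the earliest terms should be discounted, which can be done without introducing bias.

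Our analysis is limited to exact minimization of the 0–1 loss and to deterministic coefficients. It does not cover control variates, weights revised in hindsight, or schemes that violate (1) in the early rounds. The upper bounds are for large pools, and we do not know whether the exponent for $\tilde R_{\rm delay}$ is optimal when $M\gg d^2$.

## References

- K. Ashouritaklimi, V. Kilian, D. Huang, T. Rainforth and F. Caron. Prediction-powered active testing. arXiv:2607.08347, 2026.
- M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.
- M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. *ICML*, 2009.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*, 2002.
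- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- I. Diakonikolas, D. Kane and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
- S. Farquhar, Y. Gal and T. Rainforth. On statistical bias in active learning: How and when to fix it. *ICLR*, 2021.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Computing*, 1994.
- R. Ganti and A. Gray. UPAL: Unbiased pool based active learning. *AISTATS*, 2012.
- M. Hamilton et al. Active measurement: Efficient estimation at scale. arXiv preprint, 2025.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
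- J. Kossen, S. Farquhar, Y. Gal and T. Rainforth. Active surrogate estimators: An active learning approach to label-efficient model evaluation. *NeurIPS*, 2022.
- S. Kulkarni, S. Mitter and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.
- P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.
- A. Owen and Y. Zhou. The square root rule for adaptive importance sampling. arXiv:1901.02976, 2019.
- D. Raj. Some estimators in sampling with varying probabilities without replacement. *JASA*, 1956.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statistical Planning and Inference*, 2000.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- G. van Tulder and M. Loog. On the reusability of samples in active learning. arXiv:2206.06276, 2022.
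- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

## A Standard Facts

**Fact 1.** A cap of angular radius $\varepsilon\le\pi/2$ on the unit sphere of $\mathbb R^d$ has normalized measure at most $\frac12\sin^{d-1}\varepsilon$. Any $N\ge d$ hyperplanes through the origin cut $\mathbb R^d$ into at most $2(eN/(d-1))^{d-1}$ open cells (Cover, 1965).

**Fact 2** (Davidson & Szarek, 2001, Theorem II.13). Let $s\le p$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all $s$ singular values of an $s\times p$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt p$.

**Fact 3** (Vershynin, 2012, Lemmas 5.2 and 5.4). In a Euclidean space of dimension at most $d$, there is a set of at most $9^d$ unit vectors $v$ such that $\|\Sigma\|\le2\max_v v^\top\Sigma v$ for every positive semidefinite $\Sigma$.

**Fact 4.** Take $n'$ i.i.d. labelled points, a function $F(x,y)$ with $|F|\le b$, and $\ell\ge1$. With probability at least $1-e^{-\ell}$, simultaneously for all $w$, the sample mean of $F\mathbf 1_{\Delta(w)}$ differs from its expectation by at most

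$$C\Big(\sqrt{\mathbb E[F^2]\,(d+\ell)/n'}+b\ell/n'\Big).$$

The sets $\Delta(w)$ have VC dimension $O(d)$, so this follows from the VC maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1) and Talagrand's inequality (Bousquet, 2002).

We also repeatedly use the elementary inequality

$$|w^*\cdot x|\le|(w-w^*)\cdot x|\qquad\text{for }x\in\Delta(w).\tag{3}$$

## B Proofs

### B.1 Proof of Lemma 1

Let $\mathcal F$ be the learner's information before round $m$, and let $\nu$ be the law of $w^*$ given $\mathcal F$. Each observed label contributes a likelihood factor of $\eta$ or $1-\eta$. So $\nu$ has density at most $((1-\eta)/\eta)^{m-1}\le2^{d-1}$ with respect to the uniform measure.

Let $L=\lfloor1/(8t)\rfloor$, so that $1/16\le Lt\le1/8$. Given $\mathcal F$, draw $w_1,\dots,w_L$ independently from $\nu$. Put

$$S_w=\{x:t\le|w\cdot x|\le2t\},\qquad U=\bigcup_{l\le L}S_{w_l}.$$

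*The set $U$ has constant Gaussian measure.* Let $\varphi=\angle(w_1,w_2)$. By Fact 1, $\mathbb P(\sin\varphi\le s)\le(2s)^{d-1}\le4s^2$ for $s\le1/2$. Hence $\mathbb E[1/\sin\varphi]\le4$.

Under $P$, the joint density of $(w_1\cdot x,w_2\cdot x)$ is at most $1/(2\pi\sin\varphi)$, so $\mathbb E\,P(S_{w_1}\cap S_{w_2})\le8t^2/\pi$. Also $P(S_w)\ge3t/4$ for unit $w$. Bonferroni's inequality gives

$$\mathbb E\,P(U)\ge\tfrac34Lt-\tfrac4\pi(Lt)^2\ge\tfrac1{32}.$$

*It also contains a constant fraction of the pool.* Let $P_N$ be the empirical measure of the pool inputs, and set

$$X=N\big[(1-1/e)P(U)-P_N(U)\big].$$

If the $w_l$ were uniform and independent of the pool, the binomial moment generating function would give $\mathbb Ee^X\le1$. Their actual joint density given the pool inputs is at most $2^{dL}$, so $\mathbb Ee^X\le2^{dL}$. Jensen's inequality gives $\mathbb EX\le dL$. Therefore

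$$\mathbb E\,P_N(U)\ge\frac{1-1/e}{32}-\frac1{1600}.$$

*Conclusion.* Let $A$ be the set of unacquired indices with $q_m(i)\le K/N$. It omits at most $N/K+n$ indices, and $n/N\le1/3200$. A union bound over $l$ gives

$$L\cdot\mathbb E\Big[\frac1N\sum_{i\in A}\nu\{w:x_i\in S_w\}\Big]\ge\mathbb E\,P_N(U)-\frac1K-\frac nN\ge\frac1{80}.$$

The expectation on the left is thus at least $t/10$. Given $\mathcal F$ and $w^*$, each $i\in A$ is acquired with probability at least $\beta/N$, and its label is independently flipped with probability $\eta$. The lemma follows. ∎

### B.2 Proof of Lemma 2

By (2), $N\omega_i\le1+X_i$, where

$$X_i=\sum_m\gamma_m\frac{\mathbf 1\{i_m=i\}}{q_m(i)}.$$

Also $\mathbf 1\{j\in E\}=\sum_{m\le n}\mathbf 1\{i_m=j,\ q_m(j)\le K/N\}$.

For $S''\subseteq S$, expand $\prod_{j\in S'}\mathbf 1\{j\in E\}\prod_{i\in S''}X_i$ as a sum over assignments of rounds to indices. A term vanishes unless its rounds are distinct. In each remaining term, take conditional expectations from the latest round to the earliest. A factor belonging to $S'$ contributes at most $K/N$. A factor belonging to $S''$ in round $m$ contributes at most $\gamma_m$.

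Since $\sum_m\gamma_m=1$, the sum over assignments is at most $(nK/N)^{|S'|}$. Summing over the $2^{|S|}$ choices of $S''$ completes the proof. ∎

### B.3 Proof of the Lower Bound: Theorem 1

We isolate a small set $T$ of influential points and show that their predictions can be adjusted separately. We then show that every classifier close to $w^*$ can be strictly improved.

Set $\mu=\eta\beta/(20K)$, $\delta=\mu/16$ and $\alpha=\delta/96$. We will choose a large constant $B\ge10$ and then a small constant $c_0\le1$. Define

$$t=c_0\max\{(d\kappa)^2,\sqrt d\,\kappa\},\qquad\lambda=nKt,\qquad k=\lceil\mu\lambda/4\rceil,\qquad\rho=\frac{t}{2B}\sqrt{\frac kd}.$$

The coefficients sum to one, so $\kappa\le2/n\le C/d$. We can therefore ensure that $t\le1/16$. Then $k\le d$ and $\rho<t$.

We have $k\ge\max\{1,cdt\}$ with $c$ independent of $c_0$. In either case of the definition of $t$, this gives $t\le C\sqrt{c_0}\,\kappa\sqrt{kd}$. Hence

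$$\rho\le C\sqrt{c_0}\,\kappa k,\tag{4}$$

with $C$ independent of $c_0$. Once $B$ and $c_0$ are fixed, the definitions also give

$$\rho\ge c\max\{(d\kappa)^3,\kappa\},\qquad\lambda\ge c\,d^{3/2}\kappa.\tag{5}$$

**Step 0: Small pools.** This is the standard passive lower bound (cf. Long, 1995). Fix the inputs, the flips and all of the learner's randomness. Then $\hat w$ is determined by the signs of the $w^*\cdot x_i$. By Fact 1, $\mathbb P(\theta(\hat w)\le\varepsilon)\le(eN\varepsilon/(d-1))^{d-1}$ for $\varepsilon\le\pi/2$, so

$$\mathbb P\big(\theta(\hat w)>d/(10N)\big)\ge1/2.\tag{6}$$

If $N<Kd/t$, then $d/(10N)>\rho/(10K)$ and the theorem follows from (5). From now on, assume $N\ge Kd/t$.

**Step 1: Mislabelled points and influential points.** Write $x_i=\xi_iw^*+z_i$ with $z_i\perp w^*$. Given $w^*$, all the $\xi_i$ and $z_i$ are independent standard Gaussians, in dimensions $1$ and $p=d-1$ respectively.

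Let $Q$ consist of those $j\in E$ that were acquired in a round with $\gamma_m\ge\kappa$, have a flipped label, and satisfy $t\le|\xi_j|\le2t$. Each $j\in Q$ has $\omega_j\ge\kappa/K$. Lemmas 1 and 2, together with $\mathbb P(t\le|\xi_j|\le2t)\le t$, give

$$\mathbb E|Q|\ge\mu\lambda,\qquad\mathbb E|Q|^2\le\lambda+\lambda^2.\tag{7}$$

Define

$$\tau_i=\max\{|\xi_i|,\rho\},\qquad s_i=\min\{1,\ \alpha\rho d\,\omega_i/\tau_i^2\},\qquad T=\{i:s_i=1\}.$$

For $j\in Q$,

$$\frac{\alpha\rho d\,\omega_j}{\tau_j^2}\ge\frac{\alpha\rho d\kappa}{4Kt^2}=\frac{\alpha\kappa k}{16KB^2\rho}.$$

By (4), this is at least one when $c_0$ is small. Thus $Q\subseteq T$.

Direct integration gives $\mathbb E\tau_i^{-2}\le2/\rho$. Apply Lemma 2 and then integrate over the $\xi_i$. For $j\notin S$ and any nonnegative function $\Phi$ of $(w^*,z_1,\dots,z_N)$, we obtain

$$\mathbb E\Big[\mathbf 1\{j\in Q\}\,\Phi\prod_{i\in S}s_i\Big]\le\frac\lambda N\Big(\frac{4\alpha d}N\Big)^{|S|}\mathbb E\Phi.\tag{8}$$

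**Step 2: A good event.** Let $Z_S$ be the matrix with rows $z_i$, $i\in S$. Call $S$ *regular* if all eigenvalues of $Z_SZ_S^\top$ lie in $[d/B^2,B^2d]$. Let $\mathcal G$ be the event that

1. $T$ is regular;
2. $\big\|\sum_{i\notin T}s_iz_iz_i^\top\big\|\le Bd$;
3. $\sum_{i:|\xi_i|<\rho}\omega_i\le B\rho$.

The event $Q\ne\emptyset$ may be rare, so we control $\mathcal G$ jointly with it. We claim that, for $B$ large and every $j$,

$$\mathbb P(j\in Q,\ \mathcal G\text{ fails})\le4\delta\lambda/N.\tag{9}$$

*Condition 1.* Apply (8) to singletons and use Markov's inequality. Since $d\le3p/2$,

$$\mathbb P\big(j\in Q,\ |T\setminus\{j\}|>p/16\big)\le96\alpha\lambda/N=\delta\lambda/N.$$

Let $\epsilon_B$ be the largest probability that a fixed set of at most $1+p/16$ indices is not regular. Sum (8) over the possible values $S$ of $T\setminus\{j\}$ with $|S|\le p/16$, taking $\Phi=\mathbf 1\{S\cup\{j\}\text{ is not regular}\}$. The remaining failure probability is then at most

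$$(\lambda/N)\,e^{4\alpha d}\epsilon_B\le(\lambda/N)\,e^{p/16}\epsilon_B.$$

For $p\ge16$, Fact 2 with $u=\sqrt p/2$ gives $\epsilon_B\le2e^{-p/8}$. So $e^{p/16}\epsilon_B\le\delta$ once $p$ exceeds a constant depending only on $\delta$. For each of the finitely many smaller $p$, the matrices involved almost surely have full row rank, so $\epsilon_B\to0$ as $B\to\infty$. A single constant $B$ therefore works for all $p$.

*Condition 2.* Let $v\perp w^*$ be a unit vector depending only on $w^*$. By convexity,

$$e^{s_i(v\cdot z_i)^2/4}\le1+s_i\big(e^{(v\cdot z_i)^2/4}-1\big),$$

and the bracket has mean $\sqrt2-1<1$. Expanding the product over $i\ne j$ and using (8),

$$\mathbb E\Big[\mathbf 1\{j\in Q\}\exp\Big(\tfrac14\sum_{i\ne j}s_i(v\cdot z_i)^2\Big)\Big]\le\frac\lambda Ne^{d}.$$

Recall that $j\in Q$ implies $j\in T$. By Fact 3, the failure probability is at most $(\lambda/N)\,9^de^{d-Bd/8}$, which is at most $\delta\lambda/N$ for large $B$.

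*Condition 3.* An index $j\in Q$ does not occur in the sum, because $\rho<t$. Lemma 2 gives

$$\mathbb E\Big[\mathbf 1\{j\in Q\}\sum_{i:|\xi_i|<\rho}\omega_i\Big]\le2\rho\lambda/N.$$

Markov's inequality with $B\ge2/\delta$ completes the proof of (9). This choice of $B$ does not depend on $c_0$.

Now let $\mathcal E=\mathcal G\cap\{|Q|\ge k\}$. By (7) and (9),

$$\mathbb E\big[|Q|\mathbf 1_{\mathcal E}\big]\ge\mu\lambda-4\delta\lambda-(k-1)\ge\mu\lambda/2.$$

The Cauchy–Schwarz inequality and (7) then give

$$\mathbb P(\mathcal E)\ge\frac{\mu^2\lambda}{4(1+\lambda)}.\tag{10}$$

**Step 3: On $\mathcal E$, no minimizer is close to $w^*$.** First we bound the effect of the points outside $T$. Let $v'\perp w^*$ with $\|v'\|\le10B^2\rho$. By (3) and conditions 2 and 3,

$$\sum_{i\notin T}\omega_i\mathbf 1\{x_i\in\Delta(w^*+v')\}\le B\rho+\sum_{i\notin T}\omega_i\frac{(v'\cdot z_i)^2}{\tau_i^2}\le B\rho+\frac{Bd\|v'\|^2}{\alpha\rho d}\le C_1\rho,\tag{11}$$

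where $C_1=B+100B^5/\alpha$.

Take any $w=w^*+v$ with $v\perp w^*$ and $\|v\|\le\rho$. Choose $Q'\subseteq Q$ with $|Q'|=k$. By (3), the number of points of $Q'$ in $\Delta(w)$ is at most

$$\|Z_Tv\|^2/t^2\le B^2d\rho^2/t^2=k/4.$$

The labels in $Q'$ are flipped, so $w$ misclassifies at least $3k/4$ of them.

Since $T$ is regular, we can solve the following equations for $u\perp w^*$:

$$u\cdot z_i=0\quad(i\in T\setminus Q'),\qquad(v+u)\cdot z_i=-2\xi_i\quad(i\in Q').$$

The minimum-norm solution satisfies

$$\|u\|\le\frac B{\sqrt d}\big(4t\sqrt k+B\sqrt d\,\rho\big)=9B^2\rho.$$

The classifier $w+u$ fits every label in $Q'$ and agrees with $w$ on $T\setminus Q'$. Applying (11) to $v$ and to $v+u$ gives

$$\tilde R_\gamma(w+u)-\tilde R_\gamma(w)\le-\frac{3k\kappa}{4K}+2C_1\rho.$$

By (4), this is negative when $c_0$ is small, so $w$ is not a minimizer. Thus $\theta(\hat w)\ge\arctan\rho\ge\rho/2$ on $\mathcal E$. Together with (5) and (10), this proves the probability bound. The expectation bound follows because

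$$\max\{(d\kappa)^3,\kappa\}\cdot\min\{1,d^{3/2}\kappa\}=\max\{(d\kappa)^3,d^{3/2}\kappa^2\}.$$

Finally, PURE has $\gamma_m=1/M$. LURE has $\gamma_m\ge1/(2M)$ when $N\ge2M$, and when $N<2M$ its bound follows directly from (6). ∎

### B.4 Tools for the Upper Bounds

**Reduction to an infinite pool.** We describe schemes that draw the $m$th point from a density $f_m=\beta+(1-\beta)\bar f_m$ with respect to $P$. Here $\bar f_m$ is a positive probability density determined by the earlier labelled points. In $\tilde R_\gamma$, the $m$th point has weight $\gamma_m/f_m(x_m)$. On a finite pool, we implement the scheme by the valid proposal

$$q_m(i)=\frac{\beta}{N-m+1}+(1-\beta)\frac{\bar f_m(x_i)}{\sum_{j\text{ unacquired}}\bar f_m(x_j)}.$$

Let $\Theta_N$ and $\Theta_\infty$ be the suprema of $\theta$ over all minimizers in the finite and infinite models. We claim that $\limsup_N\mathbb E\Theta_N\le\mathbb E\Theta_\infty$.

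By exchangeability of the pool, we can compute $\mathbb E[\pi-\Theta_N]$ by setting $i_m=m$ and multiplying by $\prod_m(N-m+1)q_m(m)$. By the strong law of large numbers, this factor converges almost surely to $\prod_mf_m(x_m)$. The weights (2) also converge to their infinite-pool values, where LURE has $\gamma_m\to1/M$.

There are finitely many prediction patterns on $M$ points, and a pattern that is suboptimal in the limit is eventually suboptimal. So $\limsup_N\Theta_N\le\Theta_\infty$ along this sequence, and Fatou's lemma proves the claim. The same argument applies to $\tilde R$. From now on we work in the infinite model.

**The proposal densities.** For a unit vector $u$ and $0<\sigma\le1$, let $A=I-(1-\sigma)uu^\top$. When $x\sim P$, the law of $Ax$ has the following density with respect to $P$:

$$g_{u,\sigma}(x)=\sigma^{-1}\exp\big(-(\sigma^{-2}-1)(u\cdot x)^2/2\big).$$

For an integer $J\ge1$, let $h_{u,J}=\frac1J\sum_{l=1}^Jg_{u,2^{-l}}$. If $f\ge\beta+\frac{1-\beta}2h_{u,J}$, then

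$$1/f(x)\le C_2J\big(|u\cdot x|+2^{-J}\big)\tag{12}$$

for a constant $C_2\ge1$. For $|u\cdot x|>1/2$, this follows from $f\ge\beta$. Otherwise, use the component with the smallest width $2^{-l}\ge|u\cdot x|$.

Write $Y=y\operatorname{sign}(w^*\cdot x)$. Then $\mathcal L(w)-\mathcal L(w^*)=Y\mathbf 1_{\Delta(w)}(x)$ and $\mathbb E[Y\mid x]=1-2\eta$.

**Lemma 3 (Localization).** *Let $u,\sigma,A$ be as above.*

*(a) If $\angle(u,w)\le4\sigma$ and $\angle(Aw,Aw')\le1/100$, then $\angle(w,w')\le\sigma/2$.*

*(b) Draw $n'\ge Cd$ i.i.d. points from a density $f\ge\frac{1-\beta}2g_{u,\sigma}$. With probability at least $1-e^{-cn'}$, every $w$ with $\angle(Aw,Aw^*)>1/100$ makes at least $c_*n'$ more errors on them than $w^*$, where $c_*=(1-2\eta)(1-\beta)/(400\pi)$.*

*Proof.* (a) Normalize $\|w\|=1$, so that $\|Aw\|\le5\sigma$. Rescale $w'$ by a positive factor so that $\|A(w'-w)\|\le\sigma/20$. Then $w'-w=au+b$ with $b\perp u$, $|a|\le1/20$ and $\|b\|\le\sigma/20$. This vector has norm at most $1/10$, and its component orthogonal to $w$ has norm at most $4\sigma|a|+\|b\|\le\sigma/4$. So the angle is acute and has tangent at most $\sigma/2$.

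(b) Under $g_{u,\sigma}$, the set $\Delta(w)$ has probability $\angle(Aw,Aw^*)/\pi$. Each $w$ in question therefore has expected excess loss at least $2c_*$ under $f$. Apply Fact 4 with $F=Y$ and $\ell=cn'$. ∎

**The search.** The procedure $\mathrm{Search}(J,h)$ takes an integer $J\ge1$ and a density $h$. It starts from any unit vector $u$ and $\sigma=1$, and repeats the following $15J$ times:

1. Draw a *block* of $n_0=\lceil Cd\rceil$ i.i.d. points from $\beta+\frac{1-\beta}2(g_{u,\sigma}+h)$. Let $w$ be a unit vector with the fewest errors on this block.
2. If $\angle(w,u)\le4\sigma$, *accept*: replace $(u,\sigma)$ by $(w,\sigma/2)$. Otherwise *reject*: replace $\sigma$ by $2\sigma$.

It returns the final $u$. It always accepts when $\sigma=1$, so $\sigma\le1$ throughout.

**Lemma 4.** *The output of $\mathrm{Search}(J,h)$ satisfies $\mathbb E\,\theta(u)\le4^{-J}$. Hence $\mathbb P(\theta(u)>2^{-J})\le2^{-J}$.*

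*Proof.* Let $V=\max\{\sigma,\theta(u)^2/\sigma\}$, so that $V\ge\theta(u)$. Let $V'$ be its value after one step. Call a step good if $\angle(Aw,Aw^*)\le1/100$. By Lemma 3(b), we can choose $n_0$ so that a step is good with conditional probability at least $1-1/272$.

If a good step accepts, Lemma 3(a) gives $\theta(w)\le\sigma/2$, so $V'=\sigma/2\le V/2$.

If a good step rejects, then $\theta(u)>2\sigma$. Otherwise Lemma 3(a), applied to the pair $(w^*,w)$, would give $\angle(w,u)\le5\sigma/2$. So $V'=\theta(u)^2/(2\sigma)=V/2$.

In any step, $\theta(u)$ grows by at most $4\sigma$ and $\sigma$ changes by a factor of two, so $V'\le68V$. Thus $\mathbb EV'\le\frac34\mathbb EV$. Initially $V\le\pi^2$, and $\pi^2(3/4)^{15J}\le4^{-J}$. ∎

The next lemma shows that, once the boundary has been located, the weighted loss grows linearly away from $w^*$.

**Lemma 5 (Late rounds).** *Suppose $\theta(u)\le2^{-J}$. Draw $n'\ge CJ(d+J)$ i.i.d. points from a density $f\ge\beta+\frac{1-\beta}2h_{u,J}$. With probability at least $1-2^{-J}$, every $w$ with $\theta(w)\ge2^{-J}$ satisfies*

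$$\frac1{n'}\sum_m\frac{\mathcal L_m(w)-\mathcal L_m(w^*)}{f(x_m)}\ge c_\dagger\theta(w),\qquad c_\dagger=\frac{1-2\eta}{2\pi}.$$

*Proof.* Fix $\rho\in\{2^{1-J},2^{2-J},\dots,4\}$ and consider unit vectors $w$ with $\rho/2\le\theta(w)\le\rho$. Let $\ell=4J$ and $D=\{x:|u\cdot x|\le R\rho\}$, where the constant $R\ge1$ is chosen below. The constants $C$ in the displays do not depend on $R$.

*Outside $D$.* Put $v_1=u-w^*$ and $v_2=w-w^*$. Both have norm at most $\rho$. By (3), $|u\cdot x|\le|v_1\cdot x|+|v_2\cdot x|$ on $\Delta(w)$. Hence

$$\mathbf 1_{\Delta(w)\setminus D}\le2\big[(v_1\cdot x)^2+(v_2\cdot x)^2\big]\frac{\mathbf 1_{D^c}}{(u\cdot x)^2}.\tag{13}$$

For any unit $v$, we have $(v\cdot x)^2\le(u\cdot x)^2+\zeta^2$, where under $P$ the variable $\zeta$ is standard Gaussian and independent of $u\cdot x$. Integration gives

$$\mathbb E_P\Big[e^{(v\cdot x)^2/4}\frac{\mathbf 1_{D^c}}{(u\cdot x)^2}\Big]\le\frac2{R\rho}.\tag{14}$$

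Together, (13) and (14) imply $P(\Delta(w)\setminus D)\le C\rho/R$.

For the corresponding sample bound, define

$$s(x)=\frac{R\rho\,\mathbf 1_{D^c}(x)}{2C_2J\,f(x)\,(u\cdot x)^2}.$$

By (12), $0\le s\le1$. By convexity and (14), $\mathbb E_f\exp(s(x)(v\cdot x)^2/4)\le1+1/J$. Markov's inequality and Fact 3 show that, with probability at least $1-e^{-\ell}$,

$$\Big\|\sum_ms(x_m)x_mx_m^\top\Big\|\le C(n'/J+d+\ell)\le Cn'/J.$$

On this event, (13) gives $\frac1{n'}\sum_m\mathbf 1_{\Delta(w)\setminus D}(x_m)/f(x_m)\le C\rho/R$ for all $w$ under consideration.

*Inside $D$.* Apply Fact 4 to $F=Y\mathbf 1_D/f$. By (12), $|F|\le CJR\rho$ and $\mathbb E_fF^2=\mathbb E_P[\mathbf 1_D/f]\le CJ(R\rho)^2$. The mean of $F\mathbf 1_{\Delta(w)}$ is $(1-2\eta)P(\Delta(w)\cap D)$.

Combining the two regions, with probability at least $1-2e^{-\ell}$ the average in the lemma is at least

$$2c_\dagger\theta(w)-\frac{C\rho}R-CR\rho\Big(\sqrt{\frac{J(d+\ell)}{n'}}+\frac{J\ell}{n'}\Big).$$

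Choose $R$ large, and then choose the constant in the hypothesis on $n'$ large. The expression is then at least $c_\dagger\theta(w)$. There are $J+2$ values of $\rho$, and $2(J+2)e^{-4J}\le2^{-J}$. ∎

### B.5 Proof of the Matching Upper Bound: Theorem 2

We first bound how far a single block of the search can pull the minimizer. In the infinite model, both PURE and LURE use the weights $\omega_m=1/(Mf_m(x_m))$.

**Lemma 6 (One block).** *Fix $u,u',\sigma,J$, and draw $n_0$ i.i.d. points from $f=\beta+\frac{1-\beta}2(g_{u',\sigma}+h_{u,J})$. For $\Lambda\ge1$, define*

$$W(w)=\sum_m\omega_m\mathbf 1_{\Delta(w)}(x_m),\qquad\varrho=\sup\{\theta(w):\theta(w)\le\Lambda W(w)\}.$$

*Then $\mathbb E\varrho\le CJ\Lambda^4\big(\theta(u)+2^{-J}+d/M\big)\Psi$.*

*Proof.* Let $\Pi$ project onto the span of $u,u',w^*$. Put $\xi_m=w^*\cdot x_m$ and $\chi_m=1+\|\Pi x_m\|$. Let $Z$ have rows $(I-\Pi)x_m$. Since $f$ depends only on $\Pi x$, these rows are standard Gaussian on the orthogonal complement and are independent of all the $(\xi_m,\chi_m,\omega_m)$.

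Set $H=\Lambda^2(\sqrt{n_0}+\|Z\|)^2$. By Fact 2, $\mathbb EH^a\le C(\Lambda^2d)^a$ for $0\le a\le3/2$.

*Removing the dependence on $w$.* Suppose $w$ is a unit vector with $0<\theta(w)\le\Lambda W$, where $W=W(w)$. The matrix with rows $x_m/\chi_m$ has norm at most $\sqrt{n_0}+\|Z\|$. So (3) gives

$$\sum_{m:\,x_m\in\Delta(w)}\xi_m^2/\chi_m^2\le HW^2.$$

It follows that points of total weight at least $W/2$ satisfy $\xi_m^2\le2HW\omega_m\chi_m^2$.

Since $\omega_m\le1/(\beta M)$ and $W\le n_0/(\beta M)$, these points have $|\xi_m|\le C\chi_m\sqrt{Hd}/M$. Also $|u\cdot x_m|\le|\xi_m|+\theta(u)\chi_m$. By (12), they therefore satisfy $\omega_m\le\bar\omega\chi_m$, where

$$\bar\omega=\frac{CJ}M\Big(\theta(u)+2^{-J}+\frac{\sqrt{Hd}}M\Big).$$

Define the nondecreasing function

$$G(b)=\sum_m\omega_m\mathbf 1\big\{\omega_m\le\bar\omega\chi_m,\ \ \xi_m^2\le2Hb\,\bar\omega\chi_m^3\big\}.$$

We have shown that $G(W)\ge W/2$. Rounding $W$ up to a power of two gives

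$$\varrho\le\Lambda\sum_{b\in2^{\mathbb Z}}b\,\mathbf 1\{G(b)\ge b/4\}.\tag{15}$$

*Moments of $G$.* For every $a>0$,

$$\mathbb E_P\big[\chi^2\,\mathbf 1\{|\xi|\le a\chi^{3/2}\}\big]\le Ca.$$

To see this, write $\Pi x=\xi w^*+\zeta$, where $\zeta$ is an independent Gaussian of dimension at most two. On $\{|\xi|\le1\}$, use $\chi\le2+\|\zeta\|$ and integrate over $\xi$ first. On $\{|\xi|>1\}$, bound the indicator by $a\chi^{3/2}$.

Condition on $Z$, and let $\mu_j$ be the sum of the $j$th moments of the independent summands of $G(b)$. Since $\omega f=1/M$, the last display gives, for $j\in\{1,2,3\}$,

$$\mu_j\le C\bar\omega^{\,j-1}\sqrt{b_0b},\qquad b_0=H\bar\omega\,(d/M)^2.$$

Moreover, $\mu_2^2\le\mu_1\mu_3$, so

$$\mathbb E[G(b)^3\mid Z]\le\mu_1^3+3\mu_1\mu_2+\mu_3\le C(\mu_1^3+\mu_3).$$

Markov's inequality for the first and third moments yields

$$\mathbb P\big(G(b)\ge b/4\mid Z\big)\le C\min\Big\{\sqrt{b_0/b},\ \ (b_0/b)^{3/2}+(\bar\omega/b)^2\sqrt{b_0/b}\Big\}.$$

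In (15), use the first bound when $b\le\max\{b_0,\bar\omega\}$ and the second otherwise. The resulting sums are geometric, and they give

$$\mathbb E[\varrho\mid Z]\le C\Lambda\big(b_0+\sqrt{b_0\bar\omega}\big)=C\Lambda\bar\omega\Big(\frac{Hd^2}{M^2}+\frac{\sqrt H\,d}M\Big).$$

Substituting $\bar\omega$ and the moment bounds for $H$ proves the lemma. ∎

**The scheme.** We may assume that $M/d$ exceeds a large constant, since otherwise $\theta\le\pi$ proves the theorem. Let $J_*=\lceil3\log_2(M/d)\rceil$ and take any unit vector $u_0$. For $J=1,\dots,J_*$, let

$$u_J=\mathrm{Search}(J,\ h_{u_{J-1},J}).$$

This uses at most $CdJ_*^2\le M/2$ labels. Draw all remaining points from $\beta+(1-\beta)h_{u_{J_*},J_*}$.

**The error.** By Lemmas 4 and 5, the following holds except with probability $2^{1-J_*}$. For every $w$ with $\theta(w)\ge2^{-J_*}$, the remaining points contribute at least $c_\dagger\theta(w)/2$ to $\tilde R_\gamma(w)-\tilde R_\gamma(w^*)$.

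If such a $w$ is a minimizer, the search blocks must together put weight at least $c_\dagger\theta(w)/2$ on $\Delta(w)$. Choose $\Lambda_J=CJ^3$ so that $\sum_{J\ge1}15J/\Lambda_J<c_\dagger/2$. Then some block, in some run $J$, has $\theta(w)\le\Lambda_JW(w)$. So $\theta(w)$ is at most the sum of the quantities $\varrho$ over all blocks.

Apply Lemma 6 to each block conditionally on its past, and use $\mathbb E\,\theta(u_{J-1})\le C2^{-J}$. This gives

$$\mathbb E\Theta_\infty\le C2^{-J_*}+C\Psi\sum_{J=1}^{J_*}J^{14}\big(2^{-J}+d/M\big)\le C\Psi,$$

because $2^{-J_*}\le(d/M)^3$ and $J_*^{15}d/M$ is bounded. ∎

### B.6 Proof of the Fast Rates for $\tilde R$ and $\tilde R_{\rm delay}$: Theorem 3

Choose $J_1=\lfloor cM/d\rfloor$ with $c$ so small that

$$15J_1n_0\le c_*M/4\le M/100.$$

Then choose $J_2=\lfloor c'\min\{M/d,\sqrt M\}\rfloor$, with $c'$ so small that $J_2\le J_1$ and Lemma 5 applies to $J_2$ whenever $n'\ge M/2$. As before, we may assume that $M/d$ is large, and so that $J_2\ge1$.

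Let $u=\mathrm{Search}(J_1,1)$, where the second argument is the constant density. Draw all remaining points from

$$\beta+\frac{1-\beta}2\big(g_{u,2^{-J_1}}+h_{u,J_2}\big).$$

By Lemma 4, $\theta(u)\le2^{-J_1}$ except with probability $2^{-J_1}$. Condition on a search with this outcome.

*Training on $\tilde R$.* Apply Lemma 3 with $\sigma=2^{-J_1}$. By part (a), every $w$ with $\theta(w)>2^{-J_1}$ has $\angle(Aw,Aw^*)>1/100$. By part (b), except with probability $e^{-cM}$, all such $w$ make at least $c_*M/2$ more errors than $w^*$ on the remaining points. The search acquired at most $c_*M/4$ points, so none of these $w$ minimizes $\tilde R$. Thus

$$\mathbb E\Theta_\infty\le C2^{-J_1}+\pi e^{-cM}\le Ce^{-cM/d}.$$

*Training on $\tilde R_{\rm delay}$.* In the infinite model, this objective is the average of $\mathcal L_m/f_m(x_m)$ over the rounds $m>M/100$, all of which follow the search. Since $\theta(u)\le2^{-J_2}$, Lemma 5 shows that every minimizer has $\theta\le2^{-J_2}$, except with probability $2^{-J_2}$. Thus

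$$\mathbb E\Theta_\infty\le C2^{-J_2}\le C\exp\big(-c\min\{M/d,\sqrt M\}\big).\qquad∎$$
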